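\documentclass[preprint,11pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{longtable,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SE}{\mathrm{SE}_2(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\skewmat}[1]{[#1]_\times}
\newcommand{\bn}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{A short proof of the two-body gravity linearization bounds for thrusting
spacecraft on $\mathrm{SE}_2(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rendezvous with a thrusting spacecraft can be planned from a linear model on the
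Lie group $\SE$, provided the terms that the model discards are bounded. The main
theorem of Condie, Woodbury, and Goppert bounds the two terms discarded from
two-body gravity, for attitude errors below $\pi$ and separations below the
reference orbital radius. We give a shorter, self-contained proof under the same
hypotheses. The attitude-induced term is read from four entries of one $3\times3$
matrix. This yields its exact operator norm, in which the sum appearing in the
earlier bound becomes a root-sum-square. The separation-dependent term is
controlled by a product of two binomial series with positive coefficients, so no
Hessian, maximization over directions, or remainder integral is needed. We also
prove the two companion theorems: recovery of the Hill--Clohessy--Wiltshire
equations for a circular coasting reference with matched inputs and attitudes, and
the control mismatch bounds for attitude errors below $\pi$. For the latter we
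shorten a recent series argument of Huang et al.\ to a single matrix inequality.
\end{abstract}

\end{frontmatter}

\section*{Nomenclature}

\noindent\begin{longtable}{@{}l @{\quad=\quad} p{0.68\textwidth}@{}}
$a,\,\omega$ & body-frame acceleration and angular velocity, m/s$^2$ and rad/s \\
$d,\,r$ & separation $\|\rho\|$ and reference radius $\|\bar p\|$, m \\
$G,\,G_I$ & tidal tensor in the chief's axes and in inertial axes, s$^{-2}$ \\
$J$ & left Jacobian of $\SO$ at $\xi_R$ \\
$J_\ell,\,J_r$ & left and right Jacobians of $\SE$ \\
$p,\,v,\,R$ & position, velocity, and attitude; an overbar marks the chief \\
$\hat r,\,\hat\xi$ & unit vectors $\bar R^\top\bar p/r$ and $\xi_R/\theta$ \\
$\bn{B}$ & array of the norms of the blocks of $B$ \\*[4pt]
$\Gamma$ & gravity term of the log-error dynamics \\
$\theta,\,\varphi$ & length of $\xi_R$ and angle between $\xi_R$ and $\hat r$, rad \\
$\mu$ & gravitational parameter, m$^3$/s$^2$ \\
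$\xi=(\xi_p,\xi_v,\xi_R)$ & log-error, (m, m/s, rad) \\
$\rho$ & relative position $p-\bar p$, m \\
$\sigma$ & $2\sin(\theta/2)/\theta$ \\
$\Psi$ & $J^{-1}GJ-G$, s$^{-2}$ \\
\end{longtable}

\setcounter{table}{0}

\section{Introduction}
\label{sec:intro}

Close-range rendezvous maneuvers are usually computed from a linear model of
relative motion, and a plan is only as reliable as that model. The standard choice
is the Hill--Clohessy--Wiltshire (HCW) system~\cite{clohessy1960}, which has been
extended to include Earth's oblateness~\cite{schweighart2002} and orbital
eccentricity~\cite{yamanaka2002}. In each of these models the reference vehicle
coasts. Once it thrusts, attitude and translation interact, and a model must carry
both.

Lie group coordinates are suited to this interaction. Barrau and
Bonnabel~\cite{barrau2017} showed that the logarithm of the error of a group-affine
system obeys a linear equation. Woodbury et al.~\cite{woodbury2025} derived the
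corresponding equation for thrusting spacecraft on $\SE$, where a gravity mismatch
and a control mismatch remain nonlinear. Condie, Woodbury, and
Goppert~\cite{condie2026} linearized both and built a two-impulse planner on the
result. Their leading result, which we call the main theorem, is the gravity
linearization~\cite[Thm.~1]{condie2026}. It accounts for the entire model error
when the vehicles have equal inputs. Their proof, the only complete one we know,
computes two commutator norms separately, forms the Hessian of the gravity field,
maximizes a quartic over directions, and integrates the resulting estimate.

Two other papers treat parts of the problem by comparing power series. Anto\~nana,
Chartier, and Murua~\cite[Prop.~3]{antonana}, following a note of Paoletta, obtain
an optimal majorant for the Newtonian force from an average over a circle of
complex vectors. It implies the Taylor remainder estimate used in the main theorem,
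but does not concern the attitude-induced term. Huang et
al.~\cite[Lemma~1]{huang2026} bound the Bernoulli series of the inverse Jacobian
term by term. This gives the control mismatch bounds of~\cite[Thm.~3]{condie2026}
by a much shorter route than the original one.

The aim of this paper is to prove the main theorem with fewer and more elementary
steps. Gravity is two-body throughout, and the attitude error is below $\pi$. The
contributions are as follows.
\begin{enumerate}
\item \textit{A short proof of the main theorem} (Theorem~\ref{thm:gravity}). For
separations below the reference radius, each of the two errors is handled by a
choice of coordinates. In axes adapted to the radial direction and the attitude
error, the commutator that produces the first error has at most four nonzero
entries. In the complex plane through the two vehicles and Earth's center, gravity
is a product of two binomial series, and the triangle inequality bounds the second.

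\item \textit{The exact attitude-induced norm} (Theorem~\ref{thm:gravity}). The same
argument gives an identity where~\cite{condie2026} gives an inequality, because two
planes through the origin of $\mathbb R^3$ share a line.

\item \textit{The control mismatch bounds as one matrix inequality}
(Theorem~\ref{thm:control}). The gain here is smaller. The series method is that
of~\cite{huang2026}; we remove its induction on powers of the adjoint and its
separate convergence argument.
\end{enumerate}

The devices we use are classical. Complex coordinates for the Newtonian force
appear in Hill's lunar theory~\cite{hill1878}, and splitting a power of the distance
into conjugate binomial series is a standard way to bound Legendre
polynomials~\cite{szego1975}. Matrices of block norms were studied by
Ostrowski~\cite{ostrowski1961}, and the cotangent majorant of the Bernoulli series
is familiar from the Magnus expansion~\cite[\S2.7.2]{blanes2009}. No estimate from
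any of these works is assumed below. The planner and simulations
of~\cite{condie2026} are not revisited.

Section~\ref{sec:prelim} fixes notation and derives the error dynamics.
Section~\ref{sec:gravity} proves the main theorem. Sections~\ref{sec:hcw}
and~\ref{sec:control} treat HCW recovery and control mismatch, with the three
theorems numbered as in~\cite{condie2026}. Section~\ref{sec:comparison} compares the
proofs, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

This section restates the setting of~\cite{woodbury2025,condie2026}. Vector norms
are Euclidean, matrix norms are spectral, and $\skewmat{x}y=x\times y$, so that
$\|\skewmat{x}\|=\|x\|$.

\subsection{Lie-Group Notation}

An element $X\in\SE$, with $R\in\SO$, and the algebra element with coordinates
$\xi=(\xi_p,\xi_v,\xi_R)\in\mathbb R^9$ are the $5\times5$ matrices
\begin{equation}
X=\begin{bmatrix}R&v&p\\0&1&0\\0&0&1\end{bmatrix},
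\qquad
\xi^\wedge=\begin{bmatrix}S&\xi_v&\xi_p\\0&0&0\\0&0&0\end{bmatrix},
\qquad S:=\skewmat{\xi_R}.
\end{equation}
We put $\theta=\|\xi_R\|$, and $\hat\xi=\xi_R/\theta$ when $\theta>0$. For square
matrices, $\ad_ZY=ZY-YZ$. In algebra coordinates the map $Y\mapsto XYX^{-1}$ is
denoted by $\Ad^\vee_X$, and $\ad_{\xi^\wedge}$ has the matrix
\begin{equation}
\ad_\xi=\begin{bmatrix}S&0&\skewmat{\xi_p}\\0&S&\skewmat{\xi_v}\\0&0&S\end{bmatrix}.
\label{eq:ad}
\end{equation}
We use two textbook identities for the matrix
exponential~\cite[Chs.~3 and~5]{hall2015}, the second for a differentiable curve
$Z(t)$:
\begin{equation}
e^ZYe^{-Z}=e^{\ad_Z}Y,
\qquad
\Bigl(\frac{d}{dt}e^Z\Bigr)e^{-Z}=\int_0^1e^{s\ad_Z}\dot Z\,ds.
\label{eq:textbook}
\end{equation}
The Jacobians are defined by
\begin{equation}
J=\int_0^1e^{sS}\,ds,
\qquad
J_\ell(\xi)=\int_0^1e^{s\ad_\xi}\,ds,
\qquad
J_r(\xi)=e^{-\ad_\xi}J_\ell(\xi).
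\label{eq:jacobians}
\end{equation}

\begin{lemma}[Action of the $\SO$ Jacobian]
\label{lem:J}
Let $\theta\in(0,\pi)$ and $\sigma=2\sin(\theta/2)/\theta$. Then
\begin{equation}
J=\frac{\sin\theta}{\theta}\,I+\frac{1-\cos\theta}{\theta}\,\skewmat{\hat\xi}
+\frac{\theta-\sin\theta}{\theta}\,\hat\xi\hat\xi^\top
\label{eq:J}
\end{equation}
is invertible, and $\|J^{-1}u\|\le\|u\|/\sigma$ for all $u\in\mathbb R^3$, with
equality on the plane $\hat\xi^\perp$.
\end{lemma}

\begin{proof}
Integrating Rodrigues' formula
$e^{sS}=\cos(s\theta)I+\sin(s\theta)\skewmat{\hat\xi}
+(1-\cos(s\theta))\hat\xi\hat\xi^\top$ gives~\eqref{eq:J}. Thus $J\hat\xi=\hat\xi$.
On $\hat\xi^\perp$ the matrix $\skewmat{\hat\xi}$ is a quarter turn, so $J$ acts
there as a rotation scaled by
$\sqrt{\sin^2\theta+(1-\cos\theta)^2}/\theta=\sigma\in(0,1)$.
\end{proof}

At $\theta=0$ one has $J=I$. By~\eqref{eq:ad}, $J_\ell(\xi)$ is block triangular
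with diagonal blocks $J$ and middle block column $(0,J,0)$. For $\theta<\pi$ it is
therefore invertible, and
\begin{equation}
J_\ell^{-1}(\xi)\,(0,u,0)=(0,J^{-1}u,0).
\label{eq:middle}
\end{equation}

\subsection{Equations of Motion and Tracking Error}

The deputy $X$ moves according to
\begin{equation}
\dot p=v,\qquad \dot v=Ra+g(p),\qquad \dot R=R\skewmat{\omega},
\qquad g(p)=-\mu p/\|p\|^3.
\label{eq:eom}
\end{equation}
The chief $\bar X$ obeys the same equations with barred quantities. Set
$\nu=(0,a,\omega)$ and $m=(0,g(p),0)$, with mismatches
$\tilde\nu=\nu-\bar\nu=(0,\Delta a,\Delta\omega)$ and $\tilde m=m-\bar m$.

The log-error $\xi$ is defined by $\eta:=\bar X^{-1}X=e^{\xi^\wedge}$ with
$\theta<\pi$. With $\rho=p-\bar p$, the last column of this equation reads
\begin{equation}
\bar R^\top\rho=\sum_{k\ge0}\frac{S^k\xi_p}{(k+1)!}=J\xi_p.
\label{eq:rho}
\end{equation}
The subject of the main theorem is the gravity term
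\begin{equation}
\Gamma:=J_r^{-1}(\xi)\Ad^\vee_{X^{-1}}\tilde m
=J_\ell^{-1}(\xi)\Ad^\vee_{\bar X^{-1}}\tilde m.
\label{eq:Gamma}
\end{equation}
The two expressions agree because $J_r^{-1}=J_\ell^{-1}\Ad^\vee_\eta$,
by~\eqref{eq:textbook}--\eqref{eq:jacobians}, and $\eta X^{-1}=\bar X^{-1}$.

\subsection{Log-Error Dynamics}

The next result, from~\cite{woodbury2025,condie2026}, explains the role of $\Gamma$.
The proofs of Theorems~\ref{thm:gravity} and~\ref{thm:control} do not depend on it.

\begin{proposition}[Log-error dynamics]
\label{prop:dynamics}
Let $A_C\xi=(\xi_v,0,0)$. As long as $\theta<\pi$,
\begin{equation}
\dot\xi=(A_C-\ad_\nu)\,\xi+J_\ell^{-1}(\xi)\,\tilde\nu+\Gamma.
\label{eq:dynamics}
\end{equation}
\end{proposition}

\begin{proof}
Let $C$ be the $5\times5$ matrix whose only nonzero entry is $C_{45}=1$.
Then~\eqref{eq:eom} is $\dot X=(m^\wedge-C)X+X(\nu^\wedge+C)$, and with
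$Z=\xi^\wedge$ the product rule gives
\[
\dot\eta\,\eta^{-1}=(e^{\ad_Z}-I)(\nu^\wedge+C)+\tilde\nu^\wedge
+\bar X^{-1}\tilde m^\wedge\bar X.
\]
Here $e^{\ad_Z}-I=\int_0^1e^{s\ad_Z}\ad_Z\,ds$, and
$\ad_Z(\nu^\wedge+C)=((A_C-\ad_\nu)\xi)^\wedge$ by matrix multiplication.
By~\eqref{eq:textbook}, the display becomes
$J_\ell\dot\xi=J_\ell(A_C-\ad_\nu)\xi+\tilde\nu+\Ad^\vee_{\bar X^{-1}}\tilde m$.
Multiply by $J_\ell^{-1}$.
\end{proof}

\section{Gravity Linearization and Error Bounds}
\label{sec:gravity}

Write $r=\|\bar p\|$, $d=\|\rho\|$, and $\hat r=\bar R^\top\bar p/r$. The tidal
tensors and the Taylor remainder are
\begin{equation}
\begin{gathered}
G_I=\frac{\mu}{r^3}\Bigl(\frac{3\bar p\bar p^\top}{r^2}-I\Bigr),
\qquad
G=\bar R^\top G_I\bar R=\frac{\mu}{r^3}\bigl(3\hat r\hat r^\top-I\bigr),\\
f=g(p)-g(\bar p)-G_I\rho.
\end{gathered}
\label{eq:tidal}
\end{equation}

\subsection{Binomial Expansion of Gravity}

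\begin{lemma}[Taylor remainder of two-body gravity]
\label{lem:f}
If $d<r$, then
\begin{equation}
\|f\|\le\frac{\mu\,d^2(3r-2d)}{r^3(r-d)^2},
\label{eq:f}
\end{equation}
with equality when $\rho=-(d/r)\bar p$.
\end{lemma}

\begin{proof}
All vectors involved lie in a plane through $0$, $\bar p$, and $p$. Identify it
isometrically with $\mathbb C$ so that $\bar p=r$, and write $\rho=-rz$, where
$|z|=\tau:=d/r<1$. With $z^*$ the complex conjugate and principal powers,
\[
-\frac{r^2}{\mu}\,g(p)=\frac{1-z}{|1-z|^3}=(1-z)^{-1/2}(1-z^*)^{-3/2}
=\sum_{j,k\ge0}c_{jk}\,z^j(z^*)^k.
\]
Both binomial series have positive coefficients, so $c_{jk}>0$. The terms of degree
at most one sum to $1+\tfrac12z+\tfrac32z^*=1+3\operatorname{Re}z-z$, which is
$-(r^2/\mu)(g(\bar p)+G_I\rho)$. The remaining terms give
\[
\frac{r^2}{\mu}\,\|f\|\le\sum_{j+k\ge2}c_{jk}\,\tau^{j+k}
=\frac1{(1-\tau)^2}-1-2\tau=\frac{\tau^2(3-2\tau)}{(1-\tau)^2},
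\]
where the sum is evaluated by putting $z=\tau$ in the expansion. This
is~\eqref{eq:f}, and equality holds at $z=\tau$.
\end{proof}

\begin{theorem}[Gravity linearization with exact attitude-induced norm]
\label{thm:gravity}
Suppose $\theta\in(0,\pi)$ and $d<r$. Let $\varphi\in[0,\pi]$ be the angle between
$\xi_R$ and $\hat r$, and put
\begin{equation}
\psi_1=\sin\frac\theta2\,\sin\varphi,
\qquad
\psi_2=\frac{\theta-\sin\theta}{4\sin(\theta/2)}\,\sin2\varphi,
\qquad
\Psi=J^{-1}GJ-G.
\end{equation}
Then
\begin{equation}
\Gamma=\begin{bmatrix}0\\G\xi_p\\0\end{bmatrix}
+\delta_{\mathrm{att}}+\delta_{\mathrm{grav}},
\qquad
\delta_{\mathrm{att}}:=\begin{bmatrix}0\\\Psi\xi_p\\0\end{bmatrix},
\qquad
\delta_{\mathrm{grav}}:=\begin{bmatrix}0\\J^{-1}\bar R^\top f\\0\end{bmatrix},
\label{eq:decomp}
\end{equation}
and
\begin{align}
\|\Psi\|&=\frac{3\mu}{r^3}\sqrt{\psi_1^2+\psi_2^2},
\label{eq:exact}\\
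\|\delta_{\mathrm{att}}\|&\le\frac{3\mu}{r^3}\bigl(\psi_1+|\psi_2|\bigr)\|\xi_p\|,
\label{eq:att}\\
\|\delta_{\mathrm{grav}}\|&\le\frac{\theta/2}{\sin(\theta/2)}\cdot
\frac{\mu\,d^2(3r-2d)}{r^3(r-d)^2}.
\label{eq:grav}
\end{align}
\end{theorem}

Statements~\eqref{eq:decomp}, \eqref{eq:att}, and~\eqref{eq:grav}
constitute~\cite[Thm.~1]{condie2026}. The identity~\eqref{eq:exact} strengthens it.

\begin{proof}
\emph{Decomposition.} Multiplying out $\bar X^{-1}\tilde m^\wedge\bar X$ gives
$\Ad^\vee_{\bar X^{-1}}\tilde m=(0,u,0)$, where by~\eqref{eq:rho}
and~\eqref{eq:tidal}
\[
u=\bar R^\top\bigl(g(p)-g(\bar p)\bigr)=GJ\xi_p+\bar R^\top f.
\]
By~\eqref{eq:middle} and~\eqref{eq:Gamma}, $\Gamma=(0,J^{-1}u,0)$, which
is~\eqref{eq:decomp}.

\emph{Attitude term.} Choose right-handed orthonormal axes in which
$\hat r=e_1=(1,0,0)$ and $\hat\xi=(\cos\varphi,\sin\varphi,0)$. Then
$G=(\mu/r^3)\diag(2,-1,-1)$, so the entry $(GJ-JG)_{jk}=(G_{jj}-G_{kk})J_{jk}$
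vanishes unless exactly one index is $1$. Equation~\eqref{eq:J} gives
$J_{13}=-J_{31}=\sigma\psi_1$ and $J_{12}=J_{21}=\sigma\psi_2$. Hence
\[
\Psi=J^{-1}(GJ-JG)=\frac{3\mu}{r^3}\,\sigma J^{-1}W,
\qquad
W=\begin{bmatrix}0&\psi_2&\psi_1\\-\psi_2&0&0\\\psi_1&0&0\end{bmatrix}.
\]
Let $h=\sqrt{\psi_1^2+\psi_2^2}$. If $h=0$, then $\Psi=0$. Otherwise
$W=h(e_1w_+^\top+w_-e_1^\top)$, where $w_\pm=(0,\pm\psi_2,\psi_1)/h$ are unit vectors
orthogonal to $e_1$. So $W$ maps the unit ball onto a planar disk of radius $h$
centered at the origin. By Lemma~\ref{lem:J}, $\sigma J^{-1}$ lengthens no vector
and preserves length on the plane $\hat\xi^\perp$, which contains a diameter of that
disk. Thus $\|\sigma J^{-1}W\|=h$, proving~\eqref{eq:exact}. Since
$h\le\psi_1+|\psi_2|$, \eqref{eq:att} follows.

\emph{Separation term.} Lemma~\ref{lem:J} gives
$\|\delta_{\mathrm{grav}}\|\le\|f\|/\sigma$, and Lemma~\ref{lem:f} turns this
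into~\eqref{eq:grav}.
\end{proof}

\begin{remark}[Sharpness]
The bound~\eqref{eq:grav} is attained when the deputy is directly below the chief
and $\varphi=\pi/2$, since $\bar R^\top f$ is then parallel to $\hat r$ and both
lemmas hold with equality. By~\eqref{eq:exact}, the bound~\eqref{eq:att} is attained
for some $\xi_p\neq0$ exactly when $\sin2\varphi=0$. The numerical gain
from~\eqref{eq:exact} is small at small angles. At $\theta=5^\circ$ the exact norm is
between $0.972$ and $1$ times the coefficient in~\eqref{eq:att}, which is consistent
with the simulated ratios of $0.971$ to $0.99996$ in~\cite[App.~D]{condie2026}.
\end{remark}

\begin{remark}[A bound independent of the axis]
Let $\lambda=(\theta-\sin\theta)/(1-\cos\theta)$, so that
$\psi_2=\lambda\psi_1\cos\varphi$. On $(0,\pi)$ we have $\lambda\le\theta/2$, this
being a rearrangement of $\theta/2\le\tan(\theta/2)$. Since
$\sin^2\varphi\,(1+\cos^2\varphi)\le1$, \eqref{eq:exact} gives
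\[
\|\Psi\|\le\frac{3\mu}{r^3}\,\sin\frac\theta2\,\max\Bigl\{1,\frac\theta2\Bigr\}
\le\frac{3\mu}{2r^3}\,\theta.
\]
For $\theta\le2$ the first inequality is an equality at $\varphi=\pi/2$. Because
$\|G\xi_p\|\ge\mu\|\xi_p\|/r^3$, the rule
$\|\delta_{\mathrm{att}}\|\le\tfrac32\theta\|G\xi_p\|$, drawn
in~\cite[\S7.6]{condie2026} from a small-angle expansion, holds on all of $(0,\pi)$.
\end{remark}

\subsection{Linear Error System}

When $\tilde\nu\equiv0$, omitting $\delta_{\mathrm{att}}$ and
$\delta_{\mathrm{grav}}$ from~\eqref{eq:dynamics} leaves
\begin{equation}
\dot\xi=A(\bar a,\bar\omega)\,\xi,
\qquad
A(a,\omega):=\begin{bmatrix}
-\skewmat{\omega}&I&0\\
G&-\skewmat{\omega}&-\skewmat{a}\\
0&0&-\skewmat{\omega}
\end{bmatrix}.
\label{eq:LTV}
\end{equation}
The decomposition~\eqref{eq:decomp} remains valid at $\theta=0$, with $J=I$ and
$\Psi=0$.

\section{Recovery of the HCW Equations}
\label{sec:hcw}

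For completeness we include the second theorem of~\cite{condie2026}. The argument is
theirs, in operator form.

\begin{theorem}[HCW recovery]
\label{thm:hcw}
Let the chief coast on a circular orbit with mean motion $n=\sqrt{\mu/r^3}$, with
its body axes radial, along-track, and orbit-normal, so that $\bar a=0$,
$\hat r=e_1$, and $\bar\omega=\Omega:=(0,0,n)$. If $\tilde\nu\equiv0$ and
$\xi_R(t_0)=0$, then $\xi_R\equiv0$, $\delta_{\mathrm{att}}\equiv0$, and
$\xi_p=\bar R^\top\rho$. The translational rows of~\eqref{eq:LTV} reduce to the HCW
equations
\begin{equation}
\ddot\xi_p+2\,\Omega\times\dot\xi_p=n^2\diag(3,0,-1)\,\xi_p.
\label{eq:hcw}
\end{equation}
\end{theorem}

\begin{proof}
The attitude row of the exact equation~\eqref{eq:dynamics} is
$\dot\xi_R=-\Omega\times\xi_R$, so $\xi_R\equiv0$. Then $J=I$, $\Psi=0$, and
$\xi_p=\bar R^\top\rho$ by~\eqref{eq:rho}. The first two rows of~\eqref{eq:LTV}
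combine to $(d/dt+\skewmat{\Omega})^2\xi_p=G\xi_p$. This is~\eqref{eq:hcw}, since
$G-\skewmat{\Omega}^2=n^2\diag(2,-1,-1)+n^2\diag(1,1,0)$.
\end{proof}

\section{Control Mismatch Linearization}
\label{sec:control}

It remains to treat $J_\ell^{-1}(\xi)\tilde\nu$. Following Huang et
al.~\cite{huang2026}, we compare the series for the inverse Jacobian with a cotangent
series. We evaluate that series at a $3\times3$ matrix, which gives convergence and
all three bounds at once.

\subsection{Cotangent Series and Block Norms}

The function $\beta(x)=1-(x/2)\cot(x/2)$ is even, vanishes at $0$, and is holomorphic
for $|x|<2\pi$. On that disk,
\begin{equation}
\beta(x)=\sum_{k\ge1}b_kx^{2k}\quad\text{with }b_k>0,
\qquad
\frac{e^x-1}{x}\Bigl(1-\frac x2-\beta(ix)\Bigr)=1.
\label{eq:beta}
\end{equation}
Both facts are classical. Differentiation gives $(x\beta)'=x^2/4+\beta^2$, so
$b_1=1/12$ and $(2k+1)b_k=\sum_{0<j<k}b_jb_{k-j}$ for $k\ge2$, which proves
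positivity. The second identity follows from $1-\beta(ix)=(x/2)\coth(x/2)$.

For a $9\times9$ matrix $B$ divided into $3\times3$ blocks, let $\bn B$ be the
$3\times3$ matrix of block norms, and define $\bn y\in\mathbb R^3$ likewise for
$y\in\mathbb R^9$. By the triangle inequality, entry by entry,
\begin{equation}
\bn{B+B'}\le\bn B+\bn{B'},
\qquad
\bn{BB'}\le\bn B\bn{B'},
\qquad
\bn{By}\le\bn B\bn y.
\label{eq:block}
\end{equation}

\subsection{Residual Bounds}

\begin{theorem}[Control mismatch linearization]
\label{thm:control}
For $\theta\in[0,\pi)$,
\begin{equation}
J_\ell^{-1}(\xi)\,\tilde\nu=\tilde\nu+\tfrac12\ad_{\tilde\nu}\xi+\varepsilon,
\end{equation}
where the blocks of $\varepsilon=(\varepsilon_p,\varepsilon_v,\varepsilon_R)$ satisfy
\begin{equation}
\begin{aligned}
\|\varepsilon_p\|&\le\beta'(\theta)\,\|\xi_p\|\,\|\Delta\omega\|,\\
\|\varepsilon_v\|&\le\beta(\theta)\,\|\Delta a\|
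+\beta'(\theta)\,\|\xi_v\|\,\|\Delta\omega\|,\\
\|\varepsilon_R\|&\le\beta(\theta)\,\|\Delta\omega\|.
\end{aligned}
\label{eq:eps}
\end{equation}
Here $\beta(\theta)=\theta^2/12+O(\theta^4)$ and
$\beta'(\theta)=\theta/6+O(\theta^3)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:ad}, $\bn{\ad_\xi}=\theta I+D$, where $D$ has last column
$(\|\xi_p\|,\|\xi_v\|,0)$ and is otherwise zero. Since $D^2=0$ and $b_k>0$,
\eqref{eq:block} shows that the series $\beta(i\ad_\xi)$ converges absolutely, with
\begin{equation}
\bn{\beta(i\ad_\xi)}\le\sum_{k\ge1}b_k(\theta I+D)^{2k}
=\beta(\theta)I+\beta'(\theta)D.
\label{eq:key}
\end{equation}
We may therefore substitute $\ad_\xi$ in the product identity of~\eqref{eq:beta},
obtaining $J_\ell^{-1}(\xi)=I-\tfrac12\ad_\xi-\beta(i\ad_\xi)$. As
$\ad_\xi\tilde\nu=-\ad_{\tilde\nu}\xi$, the residual is
$\varepsilon=-\beta(i\ad_\xi)\tilde\nu$. Multiplying~\eqref{eq:key} by
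$\bn{\tilde\nu}=(0,\|\Delta a\|,\|\Delta\omega\|)$ gives~\eqref{eq:eps}.
\end{proof}

\begin{remark}[Sharpness]
The equality case found in~\cite{condie2026,huang2026} can be seen
in~\eqref{eq:key}. If $\theta>0$ and $\xi_p,\xi_v$ are nonnegative multiples of
$\hat\xi$, then $\ad_\xi$ is the Kronecker product
$(\theta I+D)\otimes\skewmat{\hat\xi}$. Consequently
$\beta(i\ad_\xi)=(\beta(\theta)I+\beta'(\theta)D)\otimes(I-\hat\xi\hat\xi^\top)$.
All three bounds are then attained when $\Delta a$ and $\Delta\omega$ are
nonnegative multiples of one vector in $\hat\xi^\perp$.
\end{remark}

\subsection{Forced Linear Error System}

\begin{corollary}[Mean-input form, {\cite[Prop.~2]{condie2026}}]
\label{cor:forced}
While $\theta\in(0,\pi)$ and $d<r$,
\begin{equation}
\dot\xi=A\Bigl(\frac{a+\bar a}{2},\frac{\omega+\bar\omega}{2}\Bigr)\xi
+\tilde\nu+\varepsilon+\delta_{\mathrm{att}}+\delta_{\mathrm{grav}},
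\end{equation}
and the last three terms obey the bounds of Theorems~\ref{thm:gravity}
and~\ref{thm:control}.
\end{corollary}

\begin{proof}
Insert both decompositions in~\eqref{eq:dynamics} and use
$\ad_\nu-\tfrac12\ad_{\tilde\nu}=\ad_{(\nu+\bar\nu)/2}$.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps behind each estimate. The proof of
Theorem~\ref{thm:gravity} keeps three ingredients from~\cite{condie2026}, all
rederived above: the decomposition, the singular values of $J$, and the identity
$\Psi=J^{-1}(GJ-JG)$. The two estimates that carry the difficulty are replaced.

\begin{table}[ht]
\caption{Steps used in the earlier and present proofs.}
\label{tab:comparison}
\centering
\small
\renewcommand\arraystretch{1.25}
\begin{tabularx}{\textwidth}{@{}l
>{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}X@{}}
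\hline\hline
Term & Earlier proof & Present proof\\
\hline
$\delta_{\mathrm{att}}$
& Two commutators, each evaluated in its own basis, then combined by two norm
inequalities~\cite[App.~B]{condie2026}
& Four entries of one matrix; the result is exact\\
$\delta_{\mathrm{grav}}$
& Hessian tensor, maximization of a quartic, and a remainder
integral~\cite[Lemma~3]{condie2026}; or a circle-average formula for the potential,
its gradient, a series expansion, and a supremum over unit
vectors~\cite[Prop.~3]{antonana}
& Two binomial series and the triangle inequality\\
$\varepsilon$
& Bernoulli series, eigenvalues of $\ad_\xi$ for convergence, an inductive formula
for its powers, and termwise estimates~\cite[Lemma~1]{huang2026}
& The same series and inequality~\eqref{eq:key}\\
\hline\hline
\end{tabularx}
\end{table}

The majorant of~\cite{antonana} is more general than Lemma~\ref{lem:f}, since it
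applies to power series that need not stay in a plane. The main theorem involves only
one displacement $\rho$, and this is why the planar argument suffices.

\section{Conclusions}
\label{sec:conclusions}

For two-body gravity, attitude errors below $\pi$, and separations below the
reference radius, the gravity linearization theorem of~\cite{condie2026} follows
from one $3\times3$ commutator and the binomial series. The shorter proof also
determines the exact norm of the attitude-induced coefficient $\Psi$. Together with
the block-norm form of the argument of~\cite{huang2026}, it gives a brief derivation
of the linear model used for rendezvous planning and of all its remainder bounds.

Both gravity estimates use the symmetry of a central field: the force stays in a
plane, and the tidal tensor has a repeated eigenvalue. Extending them to an oblate
Earth would require a further argument.

\begin{thebibliography}{99}

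\bibitem{clohessy1960}
W.~H. Clohessy, R.~S. Wiltshire, Terminal guidance system for satellite rendezvous,
J. Aerosp. Sci. 27 (1960) 653--658.

\bibitem{schweighart2002}
S.~A. Schweighart, R.~J. Sedwick, High-fidelity linearized $J_2$ model for satellite
formation flight, J. Guid. Control Dyn. 25 (2002) 1073--1080.

\bibitem{yamanaka2002}
K.~Yamanaka, F.~Ankersen, New state transition matrix for relative motion on an
arbitrary elliptical orbit, J. Guid. Control Dyn. 25 (2002) 60--66.

\bibitem{barrau2017}
A.~Barrau, S.~Bonnabel, The invariant extended Kalman filter as a stable observer,
IEEE Trans. Automat. Control 62 (2017) 1797--1812.

\bibitem{woodbury2025}
A.~E. Woodbury, M.~K. Condie, K.~A. Pant, L.-Y. Lin, M.~Walker, J.~Goppert, Coupled
logarithmic error dynamics and a gravity-mismatch bound for thrusting spacecraft on
$\mathrm{SE}_2(3)$, arXiv:2512.05888.

\bibitem{condie2026}
M.~Condie, A.~Woodbury, J.~Goppert, Two-impulse rendezvous planning about thrusting
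spacecraft on $\mathrm{SE}_2(3)$, arXiv:2609.28413 (2026).

\bibitem{antonana}
M.~Anto\~nana, P.~Chartier, A.~Murua, Majorant series for the $N$-body problem,
arXiv:2103.12839, revised and extended version of Int. J. Comput. Math. 99 (2022)
158--183. The sharp majorant appears only in the revised version.

\bibitem{huang2026}
Y.~Huang, P.~Xie, Z.~Zhang, Z.~Zeng, A.~Alanwar, Certified zonotopic reachability
analysis for trajectory tracking on Lie groups, arXiv:2611.12767 (2026).

\bibitem{hill1878}
G.~W. Hill, Researches in the lunar theory, Amer. J. Math. 1 (1878) 5--26, 129--147,
245--260.

\bibitem{szego1975}
G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society,
Providence, 1975.

\bibitem{ostrowski1961}
A.~M. Ostrowski, On some metrical properties of operator matrices and matrices
partitioned into blocks, J. Math. Anal. Appl. 2 (1961) 161--209.

\bibitem{blanes2009}
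S.~Blanes, F.~Casas, J.~A. Oteo, J.~Ros, The Magnus expansion and some of its
applications, Phys. Rep. 470 (2009) 151--238.

\bibitem{hall2015}
B.~C. Hall, Lie Groups, Lie Algebras, and Representations, 2nd ed., Springer, Cham,
2015.

\end{thebibliography}

\end{document}
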